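# The Price of Ensemble Size in Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Distributionally Robust Bayesian Optimisation (EDRBO) rewards disagreement among $M$ Gaussian process experts, and its stated regret bound depends on $M$ only through $\sqrt{\log M}$. We show that this dependence is false and determine the true one. Consider stationary $\nu$-smooth experts on $[0,1]^d$ that have polylogarithmic information gain and differ in $r$ periods. Up to an arbitrarily small power of the horizon $T$, the worst-case regret of EDRBO is
$$\sqrt{T\min\{M,\;T^{D/(2\nu+D)}\}},\qquad D=d\,(1-2^{-r}).$$
The same rate is minimax over all algorithms when only one expert need be correct and the design space may be any compact subset of the cube. As $r$ grows, EDRBO with Lipschitz experts incurs regret $T^{(d+1)/(d+2)-\epsilon}$ on instances where its stated bound is $\tilde{\mathcal O}(\sqrt T)$.

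## 1 Introduction

Bayesian optimisation (BO) needs a kernel, and the right one is seldom known. An ensemble postpones the choice. Ramazyan and Derkach [1] average the posteriors of $M$ experts and add a *posterior radius*, which is the largest Wasserstein distance from an expert to the average. Their Theorem 4.3 bounds the regret of this algorithm, EDRBO, by $\mathcal O(\gamma_T\sqrt T)$, where $\gamma_T$ is the largest information gain of an expert. They raise scalability as a challenge, and they advise using the largest feasible ensemble.

Steps (vii)–(viii) of their proof bound a sum over rounds of a maximum over experts by the maximum of the sums. The quantity that has to be controlled is
$$\Gamma_T=\sup_{x_1,\dots,x_T}\ \sum_{t=1}^T\max_m\sigma^2_{m,t-1}(x_t).$$
For arbitrary kernels, giving each expert its own part of the domain makes $\Gamma_T$ proportional to $M$. The kernels in [1] are stationary, so they have no preferred location, and one might expect the bound to survive. It fails already on an interval.

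**Contributions.**

- We determine the growth of $\Gamma_T$ for experts that differ in $r$ periods. It is linear in $M$ until it saturates at $T^{D/(2\nu+D)}$. Each further period halves the gap between the effective dimension $D$ and $d$.
- We prove matching upper and lower bounds on the regret of EDRBO on the cube, with an objective that lies in the unit ball of every expert.
- We prove that the same rate is minimax when only one expert need be correct.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 gives examples and Section 6 concludes. Proofs are in Appendix A.

**Notation.** We write $e(t)=\exp(2\pi it)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\mathbb T}$ the distance to the integer lattice. The dimension $d$, smoothness $\nu>0$, number of periods $r$, noise level $R$ and failure probability $\delta$ are fixed. Constants depend only on these and, in lower bounds, on $\epsilon$. For $T\ge3$ and the parameter $K\ge2$ of Section 3.4, $A\lessapprox B$ means $A\le(K\log T)^CB$ for a constant $C$.

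## 2 Related Works

For a single kernel, Ma and Scarlett [2] prove a general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound. Wang and Zhang show that polynomially growing optimism makes GP-UCB suboptimal (see the account in [3, Appendix E.4]). Neither effect explains our examples, in which both the information gain and the trade-off parameter are polylogarithmic.

EDRBO extends the single-kernel method of Micheli et al. [4]. Other analyses of kernel libraries sum over the kernels and pay a polynomial factor in $M$ [5, 6]. Disagreement is also used in the acquisition function of [7]. We know of no earlier work that determines when the factor $M$ is necessary for stationary kernels, or where it saturates.

The quantity $\Gamma_T$ is closely related to the eluder dimension, and Algorithm 1 is the optimistic least-squares method of Russo and Van Roy [8]. Our example for EDRBO exploits the reluctance of optimistic algorithms to play informative but suboptimal actions [9].

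Our construction starts from Behrend's use of digits and a convex surface [10]. Points isolated by one linear form modulo an integer are studied as matching vector families. For these, sphere constructions [11] and Fourier upper bounds near the square root of the group size [12] are known. Our case $r=1$ is a real-variable counterpart of those results. The upper bound also uses outlier removal [13] and the large sieve [14]. The new steps are the two iterations that meet at the exponent $1-2^{-r}$, and their transfer to posterior variances and regret.

## 3 Preliminaries

### 3.1 Bayesian Optimisation

Let $\mathcal X\subseteq[0,1]^d$ be compact. Starting without data, the learner picks $x_t\in\mathcal X$ and observes $y_t=f(x_t)+w_t$, where $w_t$ is conditionally $R$-sub-Gaussian. The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

This is the setting of [1] with a single context. The nominal context distribution is then exact and the ambiguity radius can be taken to be zero. Our upper bounds on $\Gamma_T$ hold for arbitrary input sequences, so they also cover design–context pairs, with $d=d_x+d_c$.

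### 3.2 Surrogate Model

Expert $m$ has a continuous kernel $k_m\le1$ with RKHS $\mathcal H_m$. After $t$ observations its kernel ridge estimate is $\mu_{m,t}$. We take the regulariser $\lambda\in[1,3]$, which includes the choice $1+2/T$ of [1]. In their normalisation, the posterior variance is
$$\sigma_{m,t}^2(x)=\max\Big\{g(x)^2:\ \lambda\|g\|_{\mathcal H_m}^2+\sum_{j\le t}g(x_j)^2\le1\Big\}.\tag{1}$$
Let $\mu_t$ and $\sigma_t$ be the averages over $m$, and let $\sigma^*_t=\max_m\sigma_{m,t}$. The posterior radius is
$$\hat\varepsilon_t=\max_m\sqrt{(\mu_{m,t}-\mu_t)^2+(\sigma_{m,t}-\sigma_t)^2}.$$
With norm bounds $B_m=1$, EDRBO plays a maximiser of
$$\mathrm{acq}_t=\mu_{t-1}+\beta_t\sigma_{t-1}+\hat\varepsilon_{t-1}/\sqrt2,\qquad\beta_t=\sqrt\lambda+R\sqrt{\gamma_t+2\log(M/\delta)}.$$

**Lemma 3.1.** *Suppose $\|f\|_{\mathcal H_m}\le1$ for all $m$. With probability at least $1-\delta$, for all $t\le T$,*
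$$f\le\mathrm{acq}_t\le f+5\beta_T\sigma^*_{t-1}.$$
*If all the norms are at most $1/2$, then on the same event $\mathrm{acq}_t\ge f+\sigma^*_{t-1}/2$.*

The proof is in Appendix A.1.

### 3.3 Maximum Information Gain

We use
$$\gamma_{m,T}=\sup_{x_1,\dots,x_T}\sum_{t\le T}\log\big(1+\sigma^2_{m,t-1}(x_t)\big),\qquad\gamma_T=\max_m\gamma_{m,T}.$$
The sum equals the usual log-determinant. Since $\sigma_{m,t}\le1$,
$$\gamma_T\le\Gamma_T\le2M\gamma_T.\tag{2}$$
By (1), discarding observations increases variances. Hence any set $I$ of rounds satisfies
$$\sum_{t\in I}\sigma^*_{t-1}(x_t)^2\le\Gamma_{|I|}.\tag{3}$$

### 3.4 Stationary Ensembles

A stationary expert has the form $k_m(x,x')=\int e(\langle\omega,x-x'\rangle)\,d\varrho_m(\omega)$ for a symmetric measure $\varrho_m$. Its unit ball consists of the real functions $\int e(\langle\omega,x\rangle)a(\omega)\,d\varrho_m$ with $\int|a|^2d\varrho_m\le1$. We call the expert *$\nu$-smooth* if
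$$\int\max(1,\|\omega\|)^{2\nu}\,d\varrho_m\le1.\tag{4}$$
For $\nu\ge1$ this implies the boundedness and Lipschitz assumptions of [1, 4].

**Definition 3.2.** An ensemble of $\nu$-smooth experts belongs to $\mathcal E(r,K,T)$ if there are a shared set $S\subset\mathbb R^d$ with $|S|\le K$ and matrices $\Omega_m\in\mathbb R^{d\times r}$ such that all but $1/T$ of the mass of each $\varrho_m$ lies within distance $K$ of
$$S\cup\{\Omega_mh:\ h\in\mathbb Z^r,\ \|h\|_\infty\le K\}.$$

After scaling to meet (4), squared exponential kernels with lengthscales bounded below have $r=0$ and $K=\mathcal O(\log T)$. Multiplying by a standard *periodic kernel*
$$\exp\big(-K_1\sin^2(\pi\langle\omega,x-x'\rangle)\big),$$
with $\omega$ depending on the expert and $K_1$ polylogarithmic, raises $r$ by one and keeps $K$ polylogarithmic.

## 4 Method

Put
$$D=d(1-2^{-r}),\qquad G=\min\{M,\ T^{D/(2\nu+D)}\}.$$
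All lower bounds use the following quantifiers. Fix $r\ge1$ and $\epsilon>0$. The bound then holds for all sufficiently large $T$ and all $T^\epsilon\le M\le T$, with $K=(\log T)^{C}$ for a constant $C$.

**Theorem 4.1.**

*(a) Every ensemble of $\nu$-smooth experts has $\Gamma_T\le(\log T)^CT^{d/(2\nu+d)}$.*

*(b) Every ensemble of $M$ experts in $\mathcal E(r,K,T)$ has $\gamma_T\lessapprox1$ and $\Gamma_T\lessapprox G$.*

*(c) Some ensemble of $M$ experts in $\mathcal E(r,K,T)$ has $\Gamma_T\ge T^{-\epsilon}G$ on $[0,1]^d$. Each expert is a multiple of a product of $r$ periodic kernels.*

The proof is in Appendices A.2–A.5. Both directions iterate a squaring.

For the upper bound, take $n$ points, each isolated from its predecessors by an expert with frequencies at most $N$. Each such expert must use a large Fourier coefficient of the point set, and there are only about $N^d/n$ of these. Fixing one removes a period and leaves about $n^2/N^d$ points.

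For the lower bound, we place points on convex surfaces in a torus of dimension $\mathcal O(\log T)$. One period then improves a localisation radius $\rho$ to about $\rho^2$.

**Theorem 4.2.**

*(a) If $\|f\|_{\mathcal H_m}\le1$ for all $m$, then with probability at least $1-\delta$ EDRBO has $R_T\le5\beta_T\sqrt{T\Gamma_T}$. For $M\le T$ experts in $\mathcal E(r,K,T)$, this is $\lessapprox\sqrt{TG}$.*

*(b) On $\mathcal X=[0,1]^d$ there are $M$ experts in $\mathcal E(r,K,T)$ and an objective with $\|f\|_{\mathcal H_m}\le1/2$ for all $m$ such that, with probability at least $1-\delta$, EDRBO has*
$$R_T\ge T^{-\epsilon}\sqrt{TG}.$$
*This holds for every $R\ge0$ and every tie-breaking rule.*

The proof is in Appendices A.1 and A.5. It uses the acquisition function only through Lemma 3.1, so it also covers the rule that maximises $\max_m(\mu_{m,t-1}+\beta_t\sigma_{m,t-1})$.

Taking $r$ large, and comparing with Theorem 4.1(a), settles the worst case over all stationary experts.

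**Corollary 4.3.** *Among ensembles of at most $T$ $\nu$-smooth experts with polylogarithmic information gain, the supremum of the regret exponents of EDRBO on $[0,1]^d$ is $(\nu+d)/(2\nu+d)$.*

On these instances [1, Theorem 4.3] asserts $\tilde{\mathcal O}(\sqrt T)$. Its constant $\ell$ serves only to absorb the ambiguity radius, which is zero here. The theorem therefore cannot hold with a constant independent of $M$.

The loss is caused by the posterior radius. Without that term, optimism and Cauchy–Schwarz give $R_T\le2\beta_T\sum_t\sigma_{t-1}(x_t)\le2\beta_T\sqrt{2T\gamma_T}$.

The purpose of an ensemble, however, is to tolerate wrong experts. Let $\mathcal F$ be the union of the unit balls of the $\mathcal H_m$. If we assume only that $f\in\mathcal F$, no algorithm avoids the loss.

> **Algorithm 1** (optimistic least squares [8]). Input: a radius $\rho$. For $t=1,\dots,T$:
> 1. Let $\hat f_t$ minimise $\sum_{j<t}(y_j-g(x_j))^2$ over $g\in\mathcal F$.
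> 2. Let $(f_t,x_t)$ maximise $g(x)$ over $x\in\mathcal X$ and $g\in\mathcal F$ with $\sum_{j<t}(g-\hat f_t)(x_j)^2\le\rho$.
> 3. Play $x_t$ and observe $y_t$.

**Theorem 4.4.**

*(a) For every compact $\mathcal X$, every ensemble of $M\le T$ experts in $\mathcal E(r,K,T)$ and a suitable $\rho\lessapprox1$, Algorithm 1 has $\sup_{f\in\mathcal F}\mathbb ER_T\lessapprox\sqrt{TG}$.*

*(b) For the ensemble of Theorem 4.1(c), there is a finite $\mathcal X\subset[0,1]^d$ on which every algorithm has $\sup_{f\in\mathcal F}\mathbb ER_T\ge T^{-\epsilon}\sqrt{TG}$ under standard Gaussian noise.*

The proof is in Appendices A.5 and A.6.

## 5 Examples

The table gives the worst-case regret exponent $(\nu+D)/(2\nu+D)$ for large ensembles of Lipschitz experts ($\nu=1$). The bound of [1] would give $1/2$ in every cell.

| | $r=0$ | $r=1$ | $r=2$ | $r=3$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $d=1$ | 1/2 | 3/5 | 7/11 | 15/23 | 2/3 |
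| $d=4$ | 1/2 | 3/4 | 4/5 | 9/11 | 5/6 |

For instance, on an interval, $T^{1/5}$ experts that differ in a single period can force regret $T^{3/5-\epsilon}$. More experts of that kind cannot raise the exponent.

## 6 Conclusions

The largest individual information gain does not measure the complexity of an ensemble, even for smooth stationary kernels. A factor $\sqrt M$ in regret is necessary up to a saturation point, which is set by the effective dimension $d(1-2^{-r})$.

Our hard instances depend on $T$. For a fixed ensemble, such as the four kernels tested in [1], the correction is only a constant factor, by (2). The lower bound for all algorithms uses a specially chosen design space, whereas those for $\Gamma_T$ and EDRBO hold on the full cube.

## 7 Impact Statement

This work is theoretical. It shows that enlarging a kernel library can increase the number of expensive evaluations, so the cost of an ensemble should not be judged by its fitting time alone.

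## A Missing proofs

### A.1 Confidence guarantees

We use the self-normalised bound of [15, Chapter 3]. Fix a kernel with information gain $\gamma_t$, and put $b_t=R\sqrt{\gamma_t+2\log(1/\delta')}$. With probability at least $1-\delta'$, for all $t$ and all $g$ in its RKHS,
$$\Big|\sum_{j\le t}w_jg(x_j)\Big|\le b_t\Big(\lambda\|g\|^2+\sum_{j\le t}g(x_j)^2\Big)^{1/2}.\tag{5}$$
If $f$ lies in that RKHS, then on the same event the ridge estimate has error at most $\sqrt\lambda\|f\|+b_t$ times the posterior standard deviation.

*Proof of Lemma 3.1.* Take $\delta'=\delta/M$ and drop the index $t-1$. Then $|\mu_m-f|\le\beta_t\sigma_m$ for all $m$. Hence
$$f\le\mu+\beta_t\sigma\le f+2\beta_t\sigma^*,\qquad0\le\hat\varepsilon\le(2\beta_t+1)\sigma^*.$$
Since $\beta_t\ge1$, this proves the first claim. If the norms are at most $1/2$, then $\mu+\beta_t\sigma\ge f+\sigma/2$. Adding $\hat\varepsilon/\sqrt2\ge(\sigma^*-\sigma)/2$ proves the second. ∎

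*Proof of Theorem 4.2(a).* On the same event,
$$\max f-f(x_t)\le\mathrm{acq}_t(x_t)-f(x_t)\le5\beta_T\sigma^*_{t-1}(x_t).\tag{6}$$
Sum over $t$, then apply Cauchy–Schwarz and Theorem 4.1(b). ∎

### A.2 Sequences of isolated points

We repeatedly use the following *Taylor estimate*. If $\|\zeta\|_1\le B$ and $\ell\ge50B$, the degree-$\ell$ Taylor polynomial of $e(\langle\zeta,x\rangle)$ has error at most $(2\pi B)^{\ell+1}/(\ell+1)!\le e^{-\ell}$ on $[0,1]^d$. The absolute values of its coefficients sum to at most $e^{2\pi B}$.

**Lemma A.1 (large sieve).** *Let $N\ge1$. Suppose at most $\mu$ of the points $x_j\in[0,1]^d$ lie in any cube of side $1/N$. Let the vectors $\omega_s$ have norm at most $2N$ and lie in distinct unit lattice cubes. Then, for all complex $c_j$,*
$$\sum_s\Big|\sum_jc_je(\langle\omega_s,x_j\rangle)\Big|^2\le C\mu N^d\sum_j|c_j|^2.$$

*Proof.* Take a Schwartz function $\chi$ with $\chi\ge1$ on the cube and $\hat\chi$ supported in the unit ball. Put $E(\omega)=\sum_jc_j\chi(x_j)^{-1}e(\langle\omega,x_j\rangle)$. The inner sum equals $\int\hat\chi(\zeta)E(\omega_s+\zeta)\,d\zeta$. By Cauchy–Schwarz and bounded overlap, the left side is at most
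$$C\int e^{-\pi\|\omega\|^2/N^2}|E(\omega)|^2d\omega\le CN^d\sum_{j,j'}|c_jc_{j'}|e^{-\pi N^2\|x_j-x_{j'}\|^2}.$$
Each row of the last Gaussian matrix sums to at most $C\mu$. ∎

**Proposition A.2.** *For each $r\ge0$ there are constants $C_r,L_r$ with the following property. Let $L\ge L_r$ be an integer, $N\ge1$ and $n\le e^L$. Let $\phi:[0,1]^d\to\mathbb C^L$ be any map whose coordinates are bounded by 1 in modulus. For $t\le n$, let $x_t\in[0,1]^d$, $\Omega_t\in\mathbb R^{d\times r}$ and*
$$g_t(x)=\sum_{h\in H_t}a_{t,h}^*\phi(x)\,e(\langle\Omega_th,x\rangle),\qquad\sum_h\|a_{t,h}\|_1\le e^L,$$
*where each $h\in H_t\subset\mathbb Z^r$ has $\|h\|_\infty\le L$ and $\|\Omega_th\|\le N$. If $|g_t(x_t)|\ge1$ and $|g_t(x_j)|\le L^{-C_r}$ for all $j<t$, then*
$$n\le L^{C_r}N^{d(1-2^{-r})}.$$

*Proof.* We induct on $r$, choosing first $C_r$ and then $L_r$ large. Exponents written $\mathcal O(1)$ do not depend on $C_r$. We may assume $n\ge20L^2$. Put $\tau=10L^2/n$.

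*Step 1: removing outliers.* Write $\phi_j=\phi(x_j)$ and $A_Y=e^{-3L}I+\sum_{j\in Y}\phi_j\phi_j^*$. Starting from all indices, repeatedly delete any $j$ in the current set $Y$ with $\phi_j^*A_Y^{-1}\phi_j>\tau$. Each deletion multiplies $\det A_Y$ by less than $e^{-\tau}$. Moreover,
$$\det A_{\{1,\dots,n\}}/\det A_\emptyset\le(1+nLe^{3L})^L\le e^{5L^2}.$$
So at least $n/2$ indices survive.

Let $Z$ be the last $\lfloor1/(2\tau)\rfloor\ge n/(40L^2)$ survivors, and let $Y$ now denote the other survivors. Since $\sum_{j\in Z}\phi_j^*A_{Y\cup Z}^{-1}\phi_j\le1/2$, we have $A_Y\succeq A_{Y\cup Z}/2$. Thus $\psi_j=A_Y^{-1/2}\phi_j$ satisfies $\|\psi_j\|^2\le2\tau$ for all $j\in Y\cup Z$.

*Step 2: a large Fourier coefficient.* Put $H=(2L+1)^r$ and
$$W(\omega)=\sum_{j\in Y}\psi_j\psi_j^*e(\langle\omega,x_j\rangle).$$
We claim that each $t\in Z$ has distinct $h,h'\in H_t$ with
$$\|W(\Omega_t(h-h'))\|>1/(2H).\tag{7}$$
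With $b_h=A_Y^{1/2}a_{t,h}$, expanding the square gives
$$\sum_{j\in Y}|g_t(x_j)|^2+e^{-3L}\sum_h\|a_{t,h}\|^2=\sum_h\|b_h\|^2+\sum_{h\ne h'}b_h^*W(\Omega_t(h-h'))b_{h'}.$$
All of $Y$ precedes $t$, so the left side is at most $nL^{-2C_r}+e^{-L}\le2nL^{-2C_r}$. If the claim fails, the right side is at least $\frac12\sum_h\|b_h\|^2$. Then
$$1\le|g_t(x_t)|^2\le2\tau H\sum_h\|b_h\|^2\le80HL^{2-2C_r},$$
which is false. For $r=0$ there are no distinct $h,h'$, so $n<20L^2$. This proves the base case. Assume $r\ge1$ from now on.

*Step 3: there are few such coefficients.* Put $L'=L^{2d+3}$. On a cube of side $1/N$, rescaled to the unit cube, replace each exponential in $g_t$ by its Taylor polynomial of degree $L^2$. The error is at most $e^{L-L^2}$. Double the resulting functions. The indices whose points lie in this cube then satisfy the hypotheses for $r=0$ with parameter $L'$, the features being the coordinates of $\phi$ times monomials. So the cube contains at most $L^{\mathcal O(1)}$ points.

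Apply Lemma A.1 to each entry of $W$. The number of unit lattice cubes that contain some $\omega$ with $\|\omega\|\le2N$ and $\|W(\omega)\|>1/(2H)$ is at most
$$L^{\mathcal O(1)}N^d\sum_{j\in Y}\|\psi_j\|^4\le L^{\mathcal O(1)}N^d/n.$$

*Step 4: removing a period.* For $t\in Z$, let $z_t=h-h'$ be as in (7). Permute the columns of $\Omega_t$ so that the last coordinate of $z_t$ is nonzero. By pigeonholing, some
$$n'\ge L^{-\mathcal O(1)}n^2/N^d\tag{8}$$
indices share both the value $q$ of that coordinate and the lattice cube $\bar\omega+[0,1)^d$ containing $\Omega_tz_t$. For these indices write $\Omega_tz_t=\bar\omega+\zeta_t$.

Let $\Omega_t'$ consist of the first $r-1$ columns of $\Omega_t/q$. Then
$$\Omega_th=\frac{h_r}q\bar\omega+\frac{h_r}q\zeta_t+\Omega'_t\tilde h,\qquad\tilde h_i=qh_i-h_rz_{t,i}\quad(i<r).$$
For $h\in H_t$ we have $\|\tilde h\|_\infty\le4L^2$, $\|\Omega'_t\tilde h\|\le3LN$ and $\|h_r\zeta_t/q\|_1\le dL$.

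Replace $e(\langle h_r\zeta_t/q,x\rangle)$ by its Taylor polynomial of degree $L^2$, and double the result. The new features are
$$\phi_i(x)\,x^\alpha\,e(j\langle\bar\omega,x\rangle/q),\qquad|\alpha|\le L^2,\quad|j|\le L.$$
They do not depend on $t$, and there are at most $L'$ of them. The coefficient sum is at most $2e^{L+2\pi dL}\le e^{L'}$. Each new function has modulus at least 1 at its own point and at most $4L^{-C_r}\le(L')^{-C_{r-1}}$ at earlier points.

By induction, $n'\le L^{\mathcal O(1)}N^{d(1-2^{1-r})}$. Combining this with (8) proves the proposition. ∎

### A.3 Upper bounds on the variance sum

*Proof of Theorem 4.1(b).* Let $L=\lceil(K\log T)^C\rceil$ for a large constant $C$, and put $\eta=L^{-C_r}$. Fix $\theta$ with $8T^{-1/2}/\eta\le\theta\le1$. Let $I_\theta$ be the set of rounds with $\sigma^*_{t-1}(x_t)\ge\theta$.

By (1), each $t\in I_\theta$ has a function $g_t$ in the unit ball of some expert, with $g_t(x_t)\ge\theta$ and $\sum_{j<t}g_t(x_j)^2\le1$. At most $64/(\eta\theta)^2$ earlier rounds have $|g_t(x_j)|>\eta\theta/8$. Greedy colouring in time order therefore splits $I_\theta$ into $\lessapprox\theta^{-2}$ classes, within each of which $|g_t(x_j)|\le\eta\theta/8$ for $j<t$.

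Put $N=(8/(\eta\theta))^{1/\nu}$. We modify the spectral integral for $g_t$ in three ways.

1. Remove the exceptional mass of Definition 3.2. By Cauchy–Schwarz, the uniform error is at most $T^{-1/2}$.
2. Remove the frequencies with $\|\omega\|>N$. By (4), the error is at most $N^{-\nu}$.
3. Write each remaining frequency as $\omega_0+\zeta$, with $\|\zeta\|\le K$ and $\omega_0$ in the set of Definition 3.2. Expand $e(\langle\zeta,x\rangle)$ to degree $\lceil50dK\log T\rceil$. The error is at most $1/T$.

Each error is at most $\eta\theta/8$. After division by $\theta/2$, every class satisfies Proposition A.2 with frequency bound $N+K$. The features are monomials times $e(\langle\omega_0,x\rangle)$ for $\omega_0\in S\cup\{0\}$. Hence $|I_\theta|\lessapprox\theta^{-2-D/\nu}$.

Let $\theta_*=T^{-\nu/(2\nu+D)}\ge T^{-1/2}$. Summing over dyadic levels above $8\theta_*/\eta$ gives
$$\Gamma_T\lessapprox T\theta_*^2+\theta_*^{-D/\nu}=2T^{D/(2\nu+D)}.$$
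A single expert belongs to $\mathcal E(0,K+(2K+1)^r,T)$. The case $r=0$ and (2) therefore give $\gamma_T\lessapprox1$ and $\Gamma_T\lessapprox M$. ∎

*Proof of Theorem 4.1(a).* Use the same colouring with $K=2$ and $r=0$, and remove the frequencies above $N$. Split each class among $\lceil N\rceil^d$ cubes of side at most $1/N$. On each cube, the Taylor estimate reduces the class to Proposition A.2 with $r=0$. Thus $|I_\theta|\le(\log T)^C\theta^{-2-d/\nu}$, and we sum as before. ∎

### A.4 The point set

**Lemma A.3.** *Fix $r\ge1$ and $\iota>0$. For large $T$ there exist:*

- *an integer $N\le T^{1/(2\nu+D)}$ and a number $\eta$ with $(\log T)^{-C}\le\eta\le1/10$;*
- *a set $\mathcal P\subset[0,1]^d$ of at least $T^{D/(2\nu+D)-\iota}$ points, such that the open cubes $B_p$ of side $1/N$ centred at them are disjoint;*
- *functions $F_0,\dots,F_{r-1}$, each a sum of $\mathcal O(\log T)$ terms $\sin^2(\pi a(x_i-\frac12))$ with integers $1\le a\le N$;*
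- *vectors $\omega_{p,0},\dots,\omega_{p,r-1}$ of norm at most $N$, for each $p\in\mathcal P$,*

*such that $x\in[0,1]^d$ lies in $B_p$ whenever*
$$|F_l(x)-F_l(p)|\le2\eta\quad\text{and}\quad\|\langle\omega_{p,l},x-p\rangle\|_{\mathbb T}\le\eta\qquad\text{for all }l.\tag{9}$$

*Proof.* Put $b=\lceil\log T\rceil$, $q=b^A$ and $Q=q^{2^r}$, where $A\ge3$ is a fixed integer. Let $N=Q^J$ be the largest power of $Q$ not exceeding $T^{1/(2\nu+D)}$. Put $s=dJ$, so that $b\ge200\sqrt s$ for large $T$.

*The points.* Each coordinate of $p\in\mathcal P$ has the form $\frac12+\sum_{j=1}^{J2^r}e_jq^{-j}$. The digits are integers with $0\le e_j<q/b^2$, and $e_j=0$ when $j\equiv1\pmod{2^r}$. These points lie on a grid of spacing $1/N$, and
$$|\mathcal P|=(q/b^2)^{(2^r-1)s}=N^{D(1-2/A)}.$$
This is large enough when $A$ is large.

*The functions.* Define
$$\Theta(x)=\big(Q^j(x_i-\tfrac12)\big)_{0\le j<J,\ i\le d}\in\mathbb R^s,\qquad F(\theta)=\sum_{j=1}^s\sin^2(\pi\theta_j).$$
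We have $4\|\theta\|_{\mathbb T}^2\le F(\theta)\le\pi^2\|\theta\|_{\mathbb T}^2$ and $\|\nabla F(\theta)\|\le2\pi^2\|\theta\|_{\mathbb T}$. Also $\nabla^2F\succeq2I$ wherever $\|\theta\|_{\mathbb T}\le1/6$.

Put $\rho_l=b^{-1}q^{-2^l}$, so that $\rho_{l+1}=b\rho_l^2$, and put $\eta=\rho_r^2/6$. Let $a_0=1$ and $a_l=q^{2^l}$ for $l\ge1$. Set $F_l(x)=F(a_l\Theta(x))$.

*The frequencies.* Fix $p$ and put $\theta=\Theta(p)$. By the digit restrictions, each coordinate of $\theta$ has fractional part below $1/(b^2q)$, and each coordinate of $a_l\theta$ has fractional part below $1/b^2$. Hence
$$\|\theta\|_{\mathbb T}\le\rho_0/4,\qquad\|a_l\theta\|_{\mathbb T}\le a_l\rho_l\le1/b.$$
Let $u_l\in\mathbb Z^s$ be nearest to $\nabla F(a_l\theta)/(100a_l\rho_l^2)$. Then
$$\|u_l\|\le2\pi^2/(100\rho_l)+\sqrt s\le1/(4\rho_l).$$
Define $\omega_{p,l}$ by $\langle\omega_{p,l},x-p\rangle=\langle u_l,\Theta(x)-\theta\rangle$. For $l<r$, its norm is at most $\sqrt s\,\|u_l\|Q^{J-1}\le N$.

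*Localisation.* Assume (9). Let $v$ be a shortest vector congruent to $\Theta(x)-\theta$ modulo $\mathbb Z^s$. We show by induction that $\|v\|\le\rho_l$ for $l=0,\dots,r$.

First, $4\|\Theta(x)\|_{\mathbb T}^2\le\pi^2\rho_0^2/16+2\eta\le\rho_0^2$, so $\|v\|\le\rho_0$.

Now suppose $\|v\|\le\rho_l$ with $l<r$. Then $|\langle u_l,v\rangle|\le1/4$, so (9) gives $|\langle u_l,v\rangle|\le\eta$. Therefore
$$a_l^2\|v\|^2\overset{(i)}\le2\eta+a_l|\langle\nabla F(a_l\theta),v\rangle|\overset{(ii)}\le2\eta+100a_l^2\rho_l^2\big(\eta+\sqrt s\,\|v\|\big).$$
Here (i) uses (9) and strong convexity on the segment from $a_l\theta$ to $a_l(\theta+v)$, and (ii) uses the definition of $u_l$. Dividing by $a_l^2$ gives
$$\|v\|^2\le3\eta+\tfrac12\rho_{l+1}\|v\|\le\tfrac12\rho_{l+1}^2+\tfrac12\rho_{l+1}\|v\|.$$
Hence $\|v\|\le\rho_{l+1}$.

Finally, each coordinate $z$ of $x-p$ has $\|Q^jz\|_{\mathbb T}\le\rho_r=1/(bQ)$ for all $j<J$. So $\|Q^{j+1}z\|_{\mathbb T}=Q\|Q^jz\|_{\mathbb T}$ for these $j$, and $\|z\|_{\mathbb T}\le1/(bN)$. Since $|z|\le3/4$, we get $|z|\le1/(bN)$. ∎

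### A.5 Lower bounds

We may assume $\epsilon<D/(2\nu+D)$, so that $G\ge T^\epsilon$. Apply Lemma A.3 with $\iota=\epsilon/(r+4)$, and put
$$n=\lfloor T^{-(r+3)\iota}G\rfloor,\qquad\alpha=\sqrt{n/T}.$$
Then
$$n\ge\tfrac12T^{\iota-\epsilon}G\ge\tfrac12T^\iota,\qquad\alpha^2N^{2\nu}\le T^{-4\iota}.\tag{10}$$
In this subsection $K$ is polylogarithmic, so $\lessapprox$ hides only powers of $\log T$.

Sort $\mathcal P$ by the values of all the $F_l$, using intervals of length $T^{-\iota}$. There are at most $T^{(r+1)\iota}$ classes, so one contains distinct points $p_0,\dots,p_n$. Write $B_i=B_{p_i}$ and $K_1=\lceil\eta^{-2}\log T\rceil$. Define
$$U(x)=\sum_l\big(F_l(x)-F_l(p_0)\big)^2,\qquad\kappa_i(x,x')=\exp\Big(-K_1\sum_l\sin^2(\pi\langle\omega_{p_i,l},x-x'\rangle)\Big).$$
We have $U(p_0)=0$ and $U(p_i)\le rT^{-2\iota}\le\eta^2$. Lemma A.3 gives
$$U(x)\le\eta^2\ \text{ and }\ x\notin B_i\quad\Longrightarrow\quad\kappa_i(x,p_i)\le T^{-4}.\tag{11}$$

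The spectral measure of $\kappa_i$ is the law of $\sum_lh_l\omega_{p_i,l}$, where the $h_l$ are independent and each is a difference of two independent Poisson variables of mean $K_1/4$. By Chernoff's bound, $\|h\|_\infty>K_1$ has probability at most $r(e/4)^{K_1/2}\le1/(2T)$. The integral in (4) is $\lessapprox N^{2\nu}$.

Take the experts $k'_i=\alpha^2\kappa_i$ for $1\le i\le n$. Complete them to $M$ experts with distinct multiples of $k'_1$ by factors in $(0,1)$. By (10), this ensemble belongs to $\mathcal E(r,K_1,T)$. The function $g_i=\alpha\kappa_i(\cdot,p_i)$ has norm 1 for $k'_i$.

*Proof of Theorem 4.1(c).* Visit $p_1,\dots,p_n$ cyclically. Before each visit to $p_i$, it has been visited at most $T/n=\alpha^{-2}$ times. So $\sum_{j<t}g_i(x_j)^2\le2$ by (11), and $\sigma^2_{i,t-1}(p_i)\ge\alpha^2/5$ by (1). Thus $\Gamma_T\ge n/5\ge T^{-\epsilon}G$. ∎

*Proof of Theorem 4.4(b).* We follow the usual multi-armed argument [16]. Let $\mathcal X=\{p_1,\dots,p_n\}$, and let $V_i$ count the plays of $p_i$. Write $\mathbb P_i$ for the law of the history under $f=g_i/2$, and $\mathbb P_0$ for its law under $f=0$. By (11),
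$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\alpha^2\mathbb E_0V_i/8+T^{-7}.$$
The average over $i$ is at most $1/8+T^{-7}$. Pinsker's and Jensen's inequalities give $\frac1n\sum_i\mathbb E_iV_i\le T/n+T/3\le T/2$. Under $\mathbb P_i$, each play of another point costs at least $\alpha/4$. So some $i$ has $\mathbb E_iR_T\ge\sqrt{nT}/8$, and (10) concludes. ∎

*Proof of Theorem 4.2(b).* On the full cube, take
$$f=g_0/20-\alpha T^\iota U,\qquad g_0=\alpha\kappa_0(\cdot,p_0).$$
Its maximum is $f(p_0)=\alpha/20$.

The function $U$ is a trigonometric polynomial. Its frequency set $S_U$ has size $\lessapprox1$ and lies in the ball of radius $2N$, and its coefficients $\hat U(\omega)$ have modulus $\lessapprox1$. Let $k_U$ have spectral mass $16|S_U|\alpha^2T^{2\iota}|\hat U(\omega)|^2$ at each $\omega\in S_U$. Use the experts
$$k_m=k_U+\alpha^2\kappa_0+k'_m.$$
Then $\|f\|_{\mathcal H_m}\le1/4+1/20$. By (10), the integral in (4) is $\lessapprox T^{-2\iota}$, hence at most 1. Let $S$ consist of $S_U$ and the harmonics of $\kappa_0$ with $\|h\|_\infty\le K_1$. The ensemble then belongs to $\mathcal E(r,K,T)$ with $K$ polylogarithmic. In particular $\beta_T\lessapprox1$. We work on the event of Lemma 3.1.

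*Step 1: few rounds have $U(x_t)>\eta^2$.* Put $n_1=\lfloor\alpha^{-2}/2\rfloor$. Each expert has spectral mass at most $2\alpha^2\le1/n_1$ outside $S$. So the ensemble also belongs to $\mathcal E(0,K,n_1)$, and $\Gamma_{n_1}\lessapprox1$.

A round with $U(x_t)>\eta^2$ costs at least $\alpha T^\iota\eta^2$. If there were $n_1$ such rounds, (3) and (6) would give
$$n_1\alpha^2T^{2\iota}\eta^4\le25\beta_T^2\Gamma_{n_1}\lessapprox1.$$
This is false for large $T$, so there are fewer than $n_1$.

*Step 2: some expert stays uncertain.* Some $B_i$ with $1\le i\le n$ receives at most $T/n=\alpha^{-2}$ of the $T$ plays. By Step 1 and (11), $\sum_{t\le T}g_i(x_t)^2\le3$. Hence $\sigma_{i,t}(p_i)\ge\alpha/\sqrt6$ for all $t\le T$. Lemma 3.1 now gives, in every round,
$$\frac\alpha{20}+5\beta_T\sigma^*_{t-1}(x_t)\ge\mathrm{acq}_t(x_t)\ge\mathrm{acq}_t(p_i)\ge-r\alpha T^{-\iota}+\frac{\alpha}{2\sqrt6}\ge\frac\alpha{10}.$$
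Therefore $\sigma^*_{t-1}(x_t)\ge\alpha/(100\beta_T)$ for all $t\le T$.

*Step 3: few rounds are near the optimum.* Rescale $B_0$ to the unit cube. This divides all frequencies by $N$ and preserves (4). All but $1/T$ of each spectral measure then lies within $rK_1$ of the origin. So the rescaled ensemble belongs to $\mathcal E(0,rK_1,T)$.

By (3) and Theorem 4.1(b), $\sum_{t:x_t\in B_0}\sigma^*_{t-1}(x_t)^2\lessapprox1$. By Step 2, the number of plays in $B_0$ is $\lessapprox T/n$, which is at most $T/2$ by (10).

Outside $B_0$ we have $f\le\alpha/40$. This follows from (11) where $U\le\eta^2$, and from the penalty term elsewhere. Hence
$$R_T\ge\alpha T/80=\sqrt{nT}/80\ge T^{-\epsilon}\sqrt{TG}.\qquad∎$$

### A.6 Regret bound for Algorithm 1

*Proof of Theorem 4.4(a).* Let $f$ lie in the unit ball of expert $m^*$. The kernels $\tilde k_m=(k_m+k_{m^*})/2$ form an ensemble in $\mathcal E(r,K+(2K+1)^r,T)$, since the harmonics of $m^*$ can join the shared set. We mark its quantities with a tilde. For each $g\in\mathcal F$, the difference $g-f$ has squared norm at most 4 for some $\tilde k_m$.

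By Theorem 4.1(b), there is a known $b\lessapprox1$ with $b\ge R\sqrt{\tilde\gamma_T+2\log(MT)}$. Put $\rho=8b^2+12$. With probability at least $1-1/T$, inequality (5) holds with this $b$ for every $\tilde k_m$ and all $t\le T$.

On that event, let $E_t=\sum_{j<t}(\hat f_t-f)(x_j)^2$. The least-squares property gives
$$E_t\le2\sum_{j<t}w_j(\hat f_t-f)(x_j)\le2b\sqrt{12+E_t},$$
so $E_t\le\rho$. Thus $f$ is feasible in step 2 of the algorithm, and $\sum_{j<t}(f_t-f)(x_j)^2\le4\rho$. By optimism and (1),
$$\max f-f(x_t)\le(f_t-f)(x_t)\le\sqrt{12+4\rho}\;\tilde\sigma^*_{t-1}(x_t).$$
Cauchy–Schwarz and Theorem 4.1(b) give $R_T\lessapprox\sqrt{TG}$. Since $|f|\le1$, the failure event adds at most 2 to the expectation. ∎
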